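# Optimal Rates for Conditional Quantile Estimation through Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charlier, Paindaveine and Saracco approximate the conditional quantiles of a scalar response given $d$ covariates by projecting the covariates on an optimal grid of $N$ points, and they bound the error by $O(N^{-1/(2d)})$. We show, under weaker assumptions, that the error is $O(N^{-1/d})$, and that this order is exact in nondegenerate models. We then study their estimator, whose grid is learned from $n$ observations by the CLVQ algorithm, when $N$ grows with $n$, a regime they left open. With square-summable steps, CLVQ increases the expected distortion of its initial grid by at most a factor that is free of $N$, $n$ and the design. As a result, the estimator attains the minimax rate $n^{-1/(d+2)}$ for every bounded atomless design in dimension $d\ge2$. Under second-order smoothness and a condition on the steps, its bootstrap version attains the faster minimax rate $n^{-2/(d+4)}$.

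## 1 Introduction

Let $Y$ be a scalar response and $X$ a $d$-dimensional covariate. The dependence of $Y$ on $X$ is fully described by the conditional quantile functions
$$q_\alpha(x)=\inf\{y:F(y|x)\ge\alpha\},\qquad \alpha\in(0,1),$$
where $F(\cdot|x)$ is the distribution function of $Y$ given $X=x$. Estimating them nonparametrically requires a way of localizing in $x$, usually a kernel or a set of nearest neighbors.

Charlier, Paindaveine and Saracco (2015a), henceforth CPS, localize through quantization. They replace $X$ by the closest point of an $N$-point grid and compute one quantile per Voronoi cell. In a location-scale model with compactly supported covariates, they prove three results.

- For optimal grids, the $L_p$ approximation error is $O(N^{-1/(2d)})$ (their Theorem 3.1).
- The approximation converges uniformly, without a rate (their Theorem 3.2).
- For fixed $N$, the estimator converges to the approximation (their Theorem 4.1). The proof takes as given that the learned grid converges to an optimal one.

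Convergence of the estimator to $q_\alpha$ itself was left open, because the convergence theory of the learning algorithm treats fixed $N$ only. The method and a bootstrap variant were compared with competitors in Charlier et al. (2015b), and extended to multivariate responses in Charlier et al. (2020).

We replace the first bound by the exact order $N^{-1/d}$, and obtain the same rate uniformly for regular designs. We then bound the risk of the CPS estimator, with its initialization and its reuse of the sample, for all $n$ and $N$. No convergence of the algorithm is assumed. Finally, we show that the bootstrap cancels the first-order bias.

The closest earlier work on the estimator concerns classification and mean regression. Lugosi and Nobel (1996) and Nobel (1996) prove consistency for data-dependent partitions, and we use their Vapnik–Chervonenkis approach. For Voronoi cells generated by an independent, untrained sample, Györfi and Weiss (2021) prove universal consistency, and Bettinger, Portier and Saumard (2026) obtain the pointwise minimax rate for Lipschitz functions. Bias reduction by averaging over random partitions is known for purely random forests (Arlot and Genuer, 2014; Mourtada, Gaïffas and Scornet, 2020; O'Reilly and Tran, 2024). Our partitions are trained on the observations that are also used for estimation, so these results do not apply. Existing convergence theorems for the training algorithm (Pagès, 1998; So, Mahajan and Dasgupta, 2022) keep $N$ fixed.

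Section 2 recalls quantization and gives bounds for the algorithm. Section 3 treats the population approximation, and Section 4 the estimators. Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Optimal quantization

### 2.1 Definitions

Write $P$ for the law of $X$, $S_X$ for its support, and $\mathcal B(x,u)$ for a closed Euclidean ball. A grid $\gamma=(x_1,\dots,x_N)$ defines Voronoi cells $V_1,\dots,V_N$, with ties going to the smallest index. We put $\widetilde X^\gamma=x_j$ when $X\in V_j$, and define the distortion
$$D(\gamma)=\int \operatorname{dist}(z,\gamma)^2\,dP(z).$$
A grid is $L_p$-optimal if it minimizes $\|X-\widetilde X^\gamma\|_p$. If $\mathrm E|X|^{p+\delta}<\infty$ for some $\delta>0$, optimal grids exist and the minimum is $O(N^{-1/d})$ (Zador's theorem; see Graf and Luschgy, 2000).

Let $X_1,X_2,\dots$ be independent copies of $X$, and set $\mathcal D_N=\mathrm E\min_{j\le N}|X-X_j|^2$. For compact $S_X$, it is classical that $\mathcal D_N\to0$, and that
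$$\mathcal D_N\le CN^{-2/d}\ \text{ if } d\ge2,\qquad \mathcal D_N\le CN^{-2/s}\ \text{ if } P(\mathcal B(x,u))\ge cu^s \text{ for } x\in S_X,\ u\le1. \tag{2.1}$$
For the first bound, let $r_i$ be the nearest-neighbor distances among $N+1$ points. The open balls of radii $r_i/2$ around these points are disjoint, so $\sum r_i^d\le C$. Exchangeability and Jensen's inequality conclude. The second bound follows from $\mathbb P[\min_j|x-X_j|>u]\le e^{-cNu^s}$.

Throughout, $n\ge3$ and $N\le n$. The letters $c,C$ denote positive constants that do not depend on $n$ or $N$.

### 2.2 The CLVQ algorithm

The Competitive Learning Vector Quantization (CLVQ) algorithm takes an initial grid $\gamma_0$, inputs $\xi_1,\dots,\xi_n$ and deterministic steps $\delta_t\in[0,1]$. To pass from $\gamma_{t-1}$ to $\gamma_t$, it replaces the point $x_j$ whose cell contains $\xi_t$ by $x_j+\delta_t(\xi_t-x_j)$.

We assume that $P$ is atomless, and write $P_n$ for the empirical measure of $X_1,\dots,X_n$. CPS use two schemes. In both, $\gamma_0$ consists of $N$ observations drawn without replacement.

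- **(S)** The inputs are $\xi_t=X_t$. We write $\hat\gamma=\gamma_n$.
- **(S\*)** Given the sample, the inputs are drawn from $P_n$, independently of each other and of $\gamma_0$.

The steps may depend on $n$ and $N$. We put
$$\Delta^2=\sum_{t\le n}\delta_t^2,\qquad T_t=\frac1N\sum_{s\le t}\delta_s,\qquad T=T_n.$$
Thus $T$ is the average total step received by a grid point. CPS use a fixed square-summable sequence, for which $\Delta$ is bounded.

### 2.3 Distortion bounds for the CLVQ algorithm

Some results require a regular design.

**Assumption (A).** $S_X$ is compact, $P$ has a bounded density, and $P(\mathcal B(x,u))\ge cu^d$ for all $x\in S_X$ and $u\le1$.

**Theorem 2.1.** *Let $P$ be atomless with $\mathrm E|X|^2<\infty$.*

*(i) Under (S), $\ \mathrm E D(\hat\gamma)\le e^{\Delta^2+3\Delta}\,\mathcal D_N$.*

*(ii) Under (S\*), $\ \mathrm E\int\operatorname{dist}(z,\gamma_n)^2dP_n(z)\le e^{\Delta^2}\mathcal D_N$.*

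*(iii) Under (S) and Assumption (A), there are $a,C$ depending only on $P$ such that, for $N\le n/2$,*
$$\mathrm ED(\hat\gamma)\le CN^{-2/d}\exp\Big(\sum_{t\le n}\frac{2\delta_t}{n+1-t}\Big)\Big(1+\frac{(\log n)^3}{N}\sum_{t\le n}\delta_t^2e^{aT_t}\Big).$$

Part (i) covers all the step sequences of CPS. For such a sequence $\sum_{t\le n}\delta_t=o(\sqrt n)$, so $T\to0$ once $N\ge c\sqrt n$, and a typical grid point hardly moves.

Part (iii) allows substantial training. Take $N\le n^{1-\epsilon}$ and constant steps $\delta_t=TN/n$. Then $\mathrm ED(\hat\gamma)=O(N^{-2/d})$ for all $T\le\epsilon\log n/(2a)$.

## 3 Conditional quantiles through optimal quantization

Fix $\alpha$ and write $q=q_\alpha$. For $x$ in a cell $V_j$ of positive mass, let $\widetilde q^{\,\gamma}(x)$ be any $\alpha$-quantile of $Y$ given $X\in V_j$. We write $\widetilde q^{\,N}$ when $\gamma$ is an $L_p$-optimal $N$-grid.

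**Assumption (B).** There are $L,\kappa,K,\eta>0$ such that $q$ is $L$-Lipschitz on $S_X$ and, for $x\in S_X$, $t\ge0$ and both signs,
$$\kappa\min(t,\eta)\le\pm\{F(q(x)\pm t\,|x)-\alpha\}\le Kt.$$

We extend $q$ to $\mathbb R^d$ without changing its Lipschitz constant or its supremum norm.

CPS assume that $Y=m_1(X)+m_2(X)\varepsilon$, with $m_1$ and $m_2>0$ Lipschitz, $S_X$ compact, and $\varepsilon$ independent of $X$ with a positive continuous density. If $\varepsilon_\alpha$ is the $\alpha$-quantile of $\varepsilon$, then $q=m_1+m_2\varepsilon_\alpha$ and $F(q(x)+t|x)=F^\varepsilon(\varepsilon_\alpha+t/m_2(x))$. Hence their model satisfies (B). Assumption (B) itself requires no location-scale structure, no compactness and no moment of $Y$.

**Theorem 3.1.** *Let Assumption (B) hold, and put $C_0=K/\kappa+1/(\kappa\eta)$.*

*(i) For every grid $\gamma$ and every $p\ge1$,*
$$\|\widetilde q^{\,\gamma}(X)-q(X)\|_p\le(1+C_0)L\,\|X-\widetilde X^\gamma\|_p.$$

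*(ii) Suppose that $\nabla q\ne0$ on a set charged by the absolutely continuous part of $P$. For every $A>0$ there is $c>0$ such that, for every $N$, every $N$-grid with $\|X-\widetilde X^\gamma\|_1\le AN^{-1/d}$ and every function $\psi$,*
$$\|\psi(\widetilde X^\gamma)-q(X)\|_1\ge cN^{-1/d}.$$

*In particular, if $\mathrm E|X|^{p+\delta}<\infty$ for some $\delta>0$, then $\|\widetilde q^{\,N}(X)-q(X)\|_p=O(N^{-1/d})$, and this order is exact under the condition in (ii).*

For regular designs, the same rate holds uniformly.

**Theorem 3.2.** *Under Assumptions (A) and (B), $\ \sup_{x\in S_X}|\widetilde q^{\,N}(x)-q(x)|=O(N^{-1/d})$.*

## 4 Quantized conditional quantile estimators

### 4.1 The estimator and its rate of convergence

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. The CPS estimator $\hat q(x)$ is a sample $\alpha$-quantile of those $Y_i$ for which $X_i$ lies in the same cell of $\hat\gamma$ as $x$. We set it to zero if there are none. Its risk is
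$$R_r(\hat q)=\mathrm E\int|\hat q-q|^r\,dP.$$

**Assumption (C).** $S_X$ is compact, $P$ is atomless, and $\mathrm E[Y^2|X=x]\le M$ on $S_X$.

This holds in the CPS model with $p=2$.

**Theorem 4.1.** *Under Assumptions (B) and (C), for $1\le r\le2$,*
$$R_r(\hat q)\le C\Big\{\big(\mathrm ED(\hat\gamma)\big)^{r/2}+\Big(\frac Nn\Big)^{r/2}+\frac{N\log n}{n}\Big\}.$$
*The constant depends only on $\alpha,d,L,\kappa,K,\eta,M$ and the diameter of $S_X$.*

Combining this with Theorem 2.1(i) and (2.1) gives the following.

**Corollary 4.2.** *Let (B) and (C) hold, and let $\Delta$ be bounded.*

*(i) If $N\to\infty$ and $N\log n/n\to0$, then $R_2(\hat q)\to0$.*

*(ii) If $d\ge2$, or if (A) holds, then $N\asymp n^{d/(d+2)}$ gives*
$$R_r(\hat q)^{1/r}=O(n^{-1/(d+2)})\qquad\text{for } 1\le r<2.$$
*For $r=2$, the choice $N\asymp(n/\log n)^{d/(d+2)}$ gives the rate $(\log n/n)^{1/(d+2)}$.*

The rate $n^{-1/(d+2)}$ is minimax. Indeed, with a uniform design and standard normal errors, $q$ is the regression function plus a known constant, and the lower bound of Stone (1982) applies.

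Under the second condition in (2.1), part (ii) holds with $s$ in place of $d$. Under (A), it also holds for constant steps with $T\le c\log n$ and $c$ small, by Theorem 2.1(iii).

CPS raised the question of joint convergence at a fixed $x$. The next result answers it, including at boundary points.

**Theorem 4.3.** *Let (A), (B) and (C) hold. If $N\to\infty$, $N/n\to0$ and $T\to0$, then for every $x\in S_X$,*
$$\hat q(x)-q(x)=O_{\mathbb P}\big(N^{-1/d}+\sqrt{N/n}\,\big).$$

The condition $T\to0$ holds for every fixed square-summable sequence when $N\ge c\sqrt n$. This includes the optimal $N$ for $d\ge2$. For $\delta_t=O(1/t)$, it holds as soon as $N/\log n\to\infty$.

### 4.2 The bootstrap modification

Run (S\*) $B$ times, independently given the sample. Let $\hat q^{(b)}$ be the estimator computed from the original sample and the $b$th grid. CPS propose
$$\bar q_B=\frac1B\sum_{b=1}^B\hat q^{(b)}$$
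as a way of smoothing the estimated curves. Theorem 4.1 also holds for $\bar q_B$, with $e^{\Delta^2}\mathcal D_N$ in place of $\mathrm ED(\hat\gamma)$, and hence so does Corollary 4.2. For smoother models, averaging improves the rate.

**Assumption (D).** $S_X$ is a convex body, on which $P$ has a positive Lipschitz density $f$ and $q$ has a Lipschitz gradient. There is a Lipschitz function $g$ such that
$$|F(q(x)+t|x)-\alpha-g(x)t|\le Kt^2\qquad(x\in S_X,\ t\in\mathbb R).$$

Note that (D) implies (A).

**Theorem 4.4.** *Let (B), (C) and (D) hold, and let $\Delta$ be bounded. If $2\le N\le n/(\log n)^6$ and $T\le1$, then for all $B\ge1$,*
$$R_1(\bar q_B)\le C\Big\{N^{-2/d}+N^{-1/d}\big(B^{-1/2}+T(\log n)^3\big)+\sqrt{N/n}\Big\}.$$
*In particular, $R_1(\bar q_B)=O(n^{-2/(d+4)})$ if $N\asymp n^{d/(d+4)}$, $B\ge N^{2/d}$ and $T(\log n)^3=O(N^{-1/d})$.*

This is the minimax rate for functions with a Lipschitz gradient (Stone, 1982). The condition on $T$ holds for $\delta_t=O(1/t)$ when $d\ge2$, and for every square-summable sequence when $d\ge7$. For $d=1$ and $\delta_t=O(1/t)$, the rate holds up to a factor $(\log n)^4$.

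Without averaging, the term $N^{-1/d}$ cannot be removed. For nonconstant $q$, Theorem 2.1(i), Markov's inequality and Theorem 3.1(ii) give $R_1(\hat q)\ge cN^{-1/d}$.

## 5 Final comments

The approximation error of quantized conditional quantiles has order $N^{-1/d}$, and the resulting estimators attain minimax rates. The learned grid need not approach an optimal one for this to happen. It is enough that training preserves the order of the initial distortion.

We have not removed the logarithm from the $L_2$ bound, or the conditions on $T$ from Theorems 4.3 and 4.4. We also do not treat the data-driven choice of $N$ proposed in Charlier et al. (2015b).

## Appendix A. Proofs of Section 2

Throughout the Appendix, $h=N^{-1/d}$, and $R_0$ is the diameter of $S_X$ when $S_X$ is compact. CLVQ grids stay in the convex hull of $S_X$, so $\operatorname{dist}(y,\gamma_t)\le R_0$ on $S_X$.

We first show that training does not create large holes in the grid.

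**Lemma A.1.** *Let $\varphi_t=\theta_t\phi$, where $\phi>0$, $0<\theta_0\le\dots\le\theta_n$, and each $\varphi_t$ is $\frac1{10}$-Lipschitz. Suppose that, whenever $y\in S_X$ and $\varphi_t(y)\le R_0$, the ball $\mathcal B(y,\varphi_t(y))$ contains more than*
$$3\sum_{s\le t}\delta_s\frac{\theta_s}{\theta_t}\,\mathbb I[|\xi_s-y|\le5\varphi_t(y)] \tag{A.1}$$
*points of $\gamma_0$. Then $\operatorname{dist}(y,\gamma_t)\le2\varphi_t(y)$ for all $y\in S_X$ and $t\le n$.*

*Proof.* We use induction on $t$, the case $t=0$ being clear. Put $\varphi=\varphi_t(y)$; we may assume $\varphi\le R_0$.

Suppose that step $s\le t$ moves a point located in $\mathcal B(y,2\varphi)$. By induction, this point is within $2\varphi_s(\xi_s)\le2\varphi+|\xi_s-y|/5$ of $\xi_s$. Hence $|\xi_s-y|\le5\varphi$ and $\varphi_t(\xi_s)\le3\varphi/2$. The move therefore has length at most $3\varphi\delta_s\theta_s/\theta_t$.

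A point starting in $\mathcal B(y,\varphi)$ needs such moves of total length more than $\varphi$ to leave $\mathcal B(y,2\varphi)$. So the number of points that leave is at most (A.1), and at least one remains. ∎

**Lemma A.2.** *Under (A), for either scheme, there are positive constants $\tau_0,a_0,c,C$ such that the following hold.*

*(i) With probability at least $1-n^{-3}$, for all $y\in S_X$ and $t\le n$,*
$$\operatorname{dist}(y,\gamma_t)\le\ell_t:=Ch(\log n)^{1/d}e^{a_0T_t}.$$

*(ii) Let $T\le\tau_0$, $x\in S_X$ and $\rho\ge h$. With probability at least $1-Ce^{-cN\rho^d}$, for all $y\in S_X$ and $t\le n$,*
$$\operatorname{dist}(y,\gamma_t)\le2\rho+|y-x|/5.$$
*On this event, the cell of $x$ in each $\gamma_t$ meets $S_X$ only inside $\mathcal B(x,5\rho)$.*

*Proof.* We use only two facts about the schemes, and no independence between $\gamma_0$ and the inputs. First, $\gamma_0$ is an i.i.d. sample from $P$. Second, for weights $w_s\in[0,1]$ and a Borel set $H$,
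$$\mathrm E\exp\Big(\sum_sw_s\mathbb I_H(\xi_s)\Big)\le\exp\Big(7P(H)\sum_sw_s\Big). \tag{A.2}$$
Under (S), this follows from $e^w-1\le2w$. Under (S\*), the same inequality bounds the conditional expectation by $\exp(2\bar w\,nP_n(H))$, where $\bar w=\sum w_s/n\le1$. Now $nP_n(H)$ is binomial and $e^{2\bar w}-1\le7\bar w$, which gives (A.2).

Let $y\in S_X$, $r\le R_0$ and $\sum w_s\le\tau_0N$. Let $G(y,r,w)$ be the event that $\mathcal B(y,r/2)$ contains more than $3\sum_sw_s\mathbb I[|\xi_s-y|\le11r]$ points of $\gamma_0$. By (A), $P(\mathcal B(y,r/2))\ge c_1r^d$. Compare both quantities with $c_1Nr^d/2$, using Chernoff's bound and (A.2). For $\tau_0$ small enough, this gives
$$\mathbb P[G(y,r,w)^c]\le2e^{-cNr^d}. \tag{A.3}$$

(i) Put $a_0=2/\tau_0$. If $N<2a_0$, the claim is trivial for $C$ large. Otherwise take $\phi=(A\log n/N)^{1/d}$ and $\theta_t=e^{a_0T_t}$. The weights $w_s=\delta_s\theta_s/\theta_t$, $s\le t$, satisfy
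$$\sum_{s\le t}w_s\le Ne^{a_0/N}\int_0^{T_t}e^{a_0(u-T_t)}du\le\tau_0N.$$
For each $t$ with $r=\varphi_t\le R_0$, take an $r/2$-net of $S_X$ with at most $CN$ points. The events $G$ at these points imply the hypothesis of Lemma A.1. By (A.3), they all hold except with probability $CnN\,n^{-cA}$, which is at most $n^{-3}$ for $A$ large.

(ii) Take $\theta_t=1$, $\phi(y)=\rho+|y-x|/10$ and $w_s=\delta_s$. For $r=2^k\rho\le R_0$, the set $\{y\in S_X:r\le\phi(y)<2r\}$ has an $r/2$-net whose size is bounded in terms of $d$. The events $G$ at these points again imply the hypothesis of Lemma A.1. Summing (A.3) over $k\ge0$ gives the probability bound.

Finally, if $y\in S_X$ is in the cell of $x$, then $|y-x|\le4\rho+|y-x|/5$, so $|y-x|\le5\rho$. ∎

*Proof of Theorem 2.1.* We combine the usual one-step estimate for CLVQ with an exchangeability argument, in the spirit of analyses of gradient descent without replacement (Shamir, 2016).

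(i) Put $m=n+1$ and add an independent observation $X_m$. Draw $\gamma_0$ without replacement from all $m$ observations, and run the algorithm on $X_1,\dots,X_n$. With probability $\pi=1-N/m$, the index $m$ is not drawn. Given this event, we have scheme (S) together with an independent test point. Hence $u_t=\mathrm E\operatorname{dist}(X_m,\gamma_t)^2$ satisfies
$$u_0=\pi\mathcal D_N,\qquad u_n\ge\pi\,\mathrm ED(\hat\gamma). \tag{A.4}$$

The law of $(\gamma_0,X_1,\dots,X_m)$ is invariant under permutations of the last $m$ entries. Since $\gamma_{t-1}$ is a function of $\gamma_0,X_1,\dots,X_{t-1}$, the variables $X_t,\dots,X_m$ are exchangeable given $\gamma_{t-1}$.

For $s,s'\ge t$, let $v_s$ be $X_s$ minus its projection on $\gamma_{t-1}$, and let $I_{ss'}$ indicate that $X_s$ and $X_{s'}$ share a cell of $\gamma_{t-1}$. Then
$$\sum_{s,s'\ge t}I_{ss'}\,v_s\cdot v_{s'}=\sum_j\Big|\sum_{s\ge t:\,X_s\in V_j}v_s\Big|^2\ge0.$$
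Taking expectations gives $\mathrm E[I_{tm}v_t\cdot v_m]\ge-u_{t-1}/(m-t)$.

Following the grid point that was closest to $X_m$ before step $t$, we see that $\operatorname{dist}(X_m,\gamma_t)\le|v_m-\delta_tI_{tm}v_t|$. Therefore
$$u_t\le\Big(1+\frac{2\delta_t}{m-t}\Big)u_{t-1}+\delta_t^2\,\mathrm E[I_{tm}|v_t|^2]. \tag{A.5}$$
The last expectation is at most $u_{t-1}$. By Cauchy–Schwarz, $\sum_t2\delta_t/(m-t)\le3\Delta$. Iterating (A.5) and using (A.4) proves (i).

(ii) Condition on the sample and use an independent test point drawn from $P_n$. The test point and $\xi_t$ are i.i.d. given $\gamma_{t-1}$, so the cross term is a sum of squares. Each step thus multiplies the expected empirical distortion by at most $1+\delta_t^2$. Its initial expectation is $(1-N/n)\mathcal D_N$.

(iii) The proof of Lemma A.2(i) applies to the scheme used in (i). On the event of that lemma, $|v_t|\le\ell_t$, and $I_{tm}=1$ forces $|X_t-X_m|\le2\ell_t$. Since $X_t$ and $X_m$ are independent with a bounded density,
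$$\mathrm E[I_{tm}|v_t|^2]\le C\ell_t^{d+2}+Cn^{-3}\le Ch^2N^{-1}(\log n)^3e^{(d+2)a_0T_t}.$$
Insert this in (A.5), iterate, and use (A.4), (2.1) and $\pi\ge1/2$. ∎

## Appendix B. Proofs of Section 3

The following lemma controls the quantile of a mixture through distribution functions rather than through the check loss. This is what avoids the square root in the bound of CPS.

**Lemma B.1.** *Assume (B). Let $\mu$ be a probability measure on $S_X$, let $a\in\mathbb R$, and put $b=\int|q-a|\,d\mu$ and $F_\mu=\int F(\cdot|z)\,d\mu(z)$. Then*
$$\pm\{F_\mu(a\pm t)-\alpha\}\ge\kappa\min(t,\eta)-Kb\qquad(t\ge0). \tag{B.1}$$
*Every $\alpha$-quantile $y$ of $F_\mu$ satisfies $|y-a|\le C_0b$, and lies between the $\mu$-essential infimum and supremum of $q$.*

*Proof.* Put $\chi(u)=\kappa\min(u,\eta)$ for $u\ge0$ and $\chi(u)=Ku$ for $u<0$. This function is $K$-Lipschitz, and (B) gives $\pm\{F(q(z)\pm u|z)-\alpha\}\ge\chi(u)$ for all real $u$. Taking $u=t\pm(a-q(z))$ and integrating proves (B.1).

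If $Kb<\kappa\eta$, then (B.1) gives $|y-a|\le Kb/\kappa$.

Otherwise, let $u>b/(\kappa\eta)$. By Markov's inequality, $\omega=\mu(|q-a|>u)<\kappa\eta$. Therefore
$$\pm\{F_\mu(a\pm(u+\eta))-\alpha\}\ge\kappa\eta-\omega>0.$$
It follows that $|y-a|\le\eta+b/(\kappa\eta)\le C_0b$.

The last claim holds because $F(t|z)-\alpha$ has the sign of $t-q(z)$. ∎

*Proof of Theorem 3.1.* (i) Apply Lemma B.1 to $\mu=P(\cdot|V_j)$ and $a=q(x_j)$. This gives
$$|\widetilde q^{\,\gamma}(X)-q(X)|\le C_0L\,\mathrm E\big[|X-\widetilde X^\gamma|\,\big|\,\widetilde X^\gamma\big]+L|X-\widetilde X^\gamma|.$$
Conditional expectation contracts $L_p$, and (i) follows.

(ii) Let $\lambda$ be Lebesgue measure and $f$ the density of the absolutely continuous part of $P$. A Lipschitz function agrees with a $C^1$ function, together with its gradient, outside a set of arbitrarily small measure (Evans and Gariepy, 1992, §6.6.1). We can therefore find $w\in C^1$, a ball $\mathcal B$, a coordinate $k$, a constant $c_1>0$ and a set $E\subset\mathcal B$ with $\lambda(E)>0$ such that
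$$|\partial_kw|\ge c_1\text{ on }\mathcal B,\qquad w=q\text{ and }f\ge c_1\text{ on }E.$$

By Markov's inequality,
$$\lambda\{z\in E:\operatorname{dist}(z,\gamma)>Rh\}\le A/(c_1R),$$
which is at most $\lambda(E)/4$ for $R$ large. Integrating along the $k$th coordinate gives
$$\lambda\{z\in\mathcal B\cap\mathcal B(x_j,Rh):|w(z)-\psi(x_j)|\le\epsilon h\}\le(2Rh)^{d-1}\,2\epsilon h/c_1.$$
Since $Nh^d=1$, the sum over $j$ is at most $\lambda(E)/4$ for $\epsilon$ small, independently of $N$. The error thus exceeds $\epsilon h$ on half of $E$, and its $L_1$ norm is at least $c_1\epsilon h\lambda(E)/2$. ∎

*Proof of Theorem 3.2.* By the last claim of Lemma B.1, it suffices to show that $\operatorname{dist}(x,\gamma)\le Ch$ on $S_X$. Bounds of this kind are known (Gruber, 2004; Graf, Luschgy and Pagès, 2012), and we include the usual exchange argument.

Let $N\ge2$. By optimality, all cells have positive mass, the grid lies in the convex hull of $S_X$, and $e=\int\operatorname{dist}(z,\gamma)^pdP\le Ch^p$. Each of the following holds for at most $N/4$ indices $j$:

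- $P(V_j)>4/N$;
- $\int_{V_j}|z-x_j|^pdP>4e/N$;
- no other grid point is within $C_1h$ of $x_j$, where $C_1$ is a large constant.

The first two counts follow from Markov's inequality, and the third from a comparison of volumes. Deleting a point with none of these properties increases $e$ by at most $Ch^{p+d}$.

Now insert $x\in S_X$, and put $R=\operatorname{dist}(x,\gamma)$. On $\mathcal B(x,R/4)$, the distance to the grid falls from at least $3R/4$ to at most $R/4$. By (A), the gain is at least $cR^{p+d}$. Optimality forces $R\le Ch$. ∎

## Appendix C. Proofs of Section 4

Put $\alpha_*=\min(\alpha,1-\alpha)$. Under (C), $|q|\le(M/\alpha_*)^{1/2}$. Given the covariates and the grids, the responses are independent with distribution functions $F(\cdot|X_i)$.

**Lemma C.1.** *Let $Y_1,\dots,Y_k$ be independent with $\mathrm EY_i^2\le M$. Let $\bar F$ be their average distribution function and $\hat y$ a sample $\alpha$-quantile. Suppose that $a^2\le M/\alpha_*$, $\beta\ge0$ and*
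$$\pm\{\bar F(a\pm t)-\alpha\}\ge\kappa t-\beta\qquad(0\le t\le\eta).$$
*Then $\mathrm E|\hat y-a|^2\le C(\beta^2+1/k)$, where $C$ depends only on $\alpha,\kappa,\eta,M$.*

*Proof.* Let $F_k$ be the empirical distribution function. If $|\hat y-a|>t$, then $F_k(a+t)\le\alpha$ or $F_k(a-t)\ge\alpha$. Hoeffding's inequality gives
$$\mathbb P[|\hat y-a|>t]\le2e^{-2k(\kappa t-\beta)_+^2}\qquad(t\le\eta).$$
Hence $\mathrm E\min(|\hat y-a|,\eta)^2\le C(\beta^2+1/k)$.

At least $\alpha_*k$ observations are as far from $a$ as $\hat y$ is, so
$$|\hat y-a|^2\le\frac1{\alpha_*k}\sum_i|Y_i-a|^2. \tag{C.1}$$
This settles the case $\beta+1/k>\kappa\eta/2$.

In the other case, $|\hat y-a|>\eta$ implies, for each $i$, that one of the two counts $\sum_{j\ne i}\mathbb I[Y_j\le a\pm\eta]$ deviates from its mean by at least $k\kappa\eta/2$. This event is independent of $Y_i$ and has probability at most $Ce^{-ck}$. By (C.1), the contribution of $\{|\hat y-a|>\eta\}$ is at most $Ce^{-ck}$. ∎

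Let $\mathcal A$ be the class of sets of the forms
$$\{z:\operatorname{dist}(z,\gamma)>u\}\qquad\text{and}\qquad\bigcup_{j\le N}\{z\in V_j:q(z)\in I_j\},$$
where $\gamma$ is any $N$-grid, $u\ge0$, and the $I_j$ are intervals, possibly empty or unbounded.

**Lemma C.2.** *There is a random variable $W$ with $\mathrm EW\le CN\log n/n$ such that, for all $H\in\mathcal A$,*
$$P(H)\le2P_n(H)+W,\qquad P_n(H)\le2P(H)+W,\qquad|P_n(H)-P(H)|\le\sqrt W.$$

*Proof.* Take $W=\sup_H(P(H)-P_n(H))^2/\max(P(H),P_n(H))$, with $0/0=0$. The three inequalities follow from this definition. The two relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) give
$$\mathbb P[W>w]\le8s\,e^{-nw/4},$$
where $s$ is the largest number of traces of $\mathcal A$ on $2n$ points.

For fixed points $z_i$, consider the functions $|z_i-x_j|^2-|z_i-x_k|^2$, $j<k$, and $|z_i-x_j|^2-u^2$. There are at most $2nN^2$ of them, and they are affine in the $N(d+1)+1$ variables $x_j,|x_j|^2,u^2$. Since $J$ affine functions of $l$ variables have at most $(2J+1)^l$ sign patterns, there are at most $(4nN^2+1)^{N(d+1)+1}$ patterns. The intervals contribute a factor of at most $(2n+1)^{2N}$. Thus $\log s\le CN\log n$, and integrating the tail bound concludes. ∎

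*Proof of Theorem 4.1.* Condition on the covariates and on the final grid $\gamma$ of either scheme. Let $p_j=P(V_j)$ and $k_j=nP_n(V_j)$, and ignore cells with $p_j=0$. Call a cell *good* if $k_j\ge np_j/4$.

The union $U$ of the other cells belongs to $\mathcal A$ and satisfies $P_n(U)\le P(U)/4$. Hence $P(U)\le2W$. By (C.1), these cells contribute at most $CW$ to the conditional risk.

On a good cell, apply (B.1) to the empirical law of its covariates, with $a=q(x_j)$. Lemma C.1 and Jensen's inequality bound the conditional expectation of $|\hat q-q(x_j)|^r$ by
$$C\Big(\frac1{k_j}\sum_{X_i\in V_j}|X_i-x_j|^r+k_j^{-r/2}\Big).$$
Multiply by $p_j\le4k_j/n$ and sum. By concavity,
$$\sum_{\rm good}p_jk_j^{-r/2}\le(4N/n)^{r/2}. \tag{C.2}$$
Since $q$ is Lipschitz, the conditional risk is at most
$$C\Big\{\int\operatorname{dist}(z,\gamma)^rdP+\int\operatorname{dist}(z,\gamma)^rdP_n+(N/n)^{r/2}+W\Big\}.$$

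Integrating Lemma C.2 over level sets shows that each of the two integrals is at most twice the other plus $R_0^rW$. Under (S), keep the first integral, take expectations and use Jensen's inequality. This proves the theorem.

Under (S\*), keep the second integral and use Theorem 2.1(ii). Since $R_r(\bar q_B)\le R_r(\hat q^{(1)})$ by convexity, this proves the version for $\bar q_B$ stated in Section 4.2. ∎

The remaining proofs compare the final cells with the initial ones. For $N\ge2$, let $\Gamma(x)$ be the difference between the distances from $x$ to its second closest and closest points of $\gamma_0$. For $\ell>0$, put
$$\Sigma(x)=\sum_{t\le n}\delta_t\,\mathbb I[|\xi_t-x|\le4\ell].$$

**Lemma C.3.** *Assume (A), and let $x\in S_X$.*

*(i) $\mathbb P[\Gamma(x)\le v]\le Cv/h$ for all $v\ge0$.*

*(ii) Suppose that $\operatorname{dist}(y,\gamma_t)\le\ell/2+|y-x|/5$ for all $y\in S_X$ and $t\le n$, and that*
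$$\sigma:=\min(\Gamma(x),\ell/2)-4\ell\,\Sigma(x)>0.$$
*Then $\{z:|z-x|<\sigma/2\}$ lies in the cell of $\gamma_n$ whose index is that of the cell of $x$ in $\gamma_0$.*

*Proof.* (i) We may assume $v\le h$. Summing over the indices of the two closest points and using (A), we bound the probability by
$$CN^2\int_0^{R_0}r^{d-1}\,v(r+h)^{d-1}e^{-cNr^d}dr\le Cv/h.$$

(ii) Both endpoints of the move at step $t$ are within $\operatorname{dist}(\xi_t,\gamma_{t-1})$ of $\xi_t$. If one of them is in $\mathcal B(x,2\ell)$, then $|\xi_t-x|\le4\ell$, and the move has length at most $2\ell\delta_t$. The total length of such moves is at most $2\ell\Sigma(x)<\ell$.

Consequently, a grid point that is in $\mathcal B(x,\ell)$ at some time stays in $\mathcal B(x,2\ell)$ at all times, and moves by at most $2\ell\Sigma(x)$ in total. For every $j$, the quantity $\min(|x-x_j|,\ell)$ therefore changes by at most $2\ell\Sigma(x)$ between $\gamma_0$ and $\gamma_n$.

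In $\gamma_0$, the smallest of these quantities is at most $\ell/2$, so it is below all the others by at least $\min(\Gamma(x),\ell/2)$. In $\gamma_n$, the same point is still closest to $x$, by a margin of at least $\sigma$. The triangle inequality concludes. ∎

*Proof of Theorem 4.3.* Put $\rho=Rh$ and $\ell=4\rho$. Choose $R$ large and $\epsilon$ small. Then, with probability arbitrarily close to one, the event of Lemma A.2(ii) holds and $\Gamma(x)>4\epsilon h$. Also $\mathrm E\Sigma(x)\le CR^dT\to0$.

By Lemma C.3(ii), with probability arbitrarily close to one for large $n$, the final cell of $x$ contains $\mathcal B(x,\epsilon h)$ and meets $S_X$ only inside $\mathcal B(x,5Rh)$. Since $n/N\to\infty$, the ball $\mathcal B(x,\epsilon h)$ contains at least $c\epsilon^dn/N$ observations with probability tending to one. Apply (B.1) and Lemma C.1 conditionally, with $a=q(x)$ and $\beta=5KLRh$. ∎

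*Proof of Theorem 4.4.* Let $\Pi_\gamma q(x)$ be the $P$-average of $q$ over the cell of $x$, and write $\|\cdot\|$ for the norm of $L_1(P)$. For one run of (S\*), put $\zeta=\Pi_{\gamma_0}q-q$ and decompose
$$\hat q^{(1)}-q=(\hat q^{(1)}-\Pi_{\gamma_n}q)+(\Pi_{\gamma_n}q-\Pi_{\gamma_0}q)+(\zeta-\mathrm E\zeta)+\mathrm E\zeta.$$
We bound the four terms in turn. Averaging over the runs is needed only for the third.

Since $T\le1$, Lemma A.2(i) provides $\ell=Ch(\log n)^{1/d}$, with $C\ge1$, and an event $\mathcal G$ of probability at least $1-n^{-3}$ on which $\operatorname{dist}(y,\gamma_t)\le\ell/2$ for all $y\in S_X$ and all $t$. On $\mathcal G$, all cells intersected with $S_X$ have diameter at most $\ell$. By (C.1), the complement of $\mathcal G$ contributes $O(n^{-3})$.

*Step 1: estimation within cells.* Let $V_j$ be a good cell of $\gamma_n$. Let $a_j$ and $v_j$ be the averages of $q(X_i)$ and $|X_i-x_j|^2$ over its observations. The numbers $e_i=a_j-q(X_i)$ have average zero and mean square at most $L^2v_j$. By (D),
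$$\big|F(a_j\pm t|X_i)-\alpha-g(X_i)(e_i\pm t)\big|\le2K(e_i^2+t^2).$$

The average of $g(X_i)e_i$ equals that of $(g(X_i)-g(x_j))e_i$, so it is $O(v_j)$. Also $g\ge\kappa$ by (B). Hence
$$\pm\{\bar F(a_j\pm t)-\alpha\}\ge\kappa t/2-Cv_j\qquad(0\le t\le\kappa/(4K)).$$
By Lemma C.1, the conditional expectation of $|\hat q^{(1)}-a_j|$ on $V_j$ is at most $C(v_j+k_j^{-1/2})$. Sum with weights $p_j\le4k_j/n$. By Theorem 2.1(ii), (2.1) and (C.2), the expected total is at most $C(h^2+\sqrt{N/n})$. The other cells contribute at most $C\,\mathrm EW$.

It remains to replace $a_j$ by $\bar a_j$, the value of $\Pi_{\gamma_n}q$ on $V_j$. For suitable signs, the function $\psi=\sum_{\rm good}\pm(q-\bar a_j)\mathbb I_{V_j}$ satisfies
$$\sum_{\rm good}p_j|a_j-\bar a_j|\le4\int\psi\,dP_n=4\int\psi\,d(P_n-P).$$
The sets $\{\psi>u\}$ belong to $\mathcal A$, and on $\mathcal G$ we have $|\psi|\le L\ell$ on $S_X$. The right side is thus at most $8L\ell\sqrt W$. Moreover,
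$$\ell\,\mathrm E\sqrt W\le C\big\{h^2+(N/n)(\log n)^3\big\}\le C\big(h^2+\sqrt{N/n}\big).$$
Altogether,
$$\mathrm E\|\hat q^{(1)}-\Pi_{\gamma_n}q\|\le C\big(h^2+\sqrt{N/n}\big). \tag{C.3}$$

*Step 2: the effect of training.* Let $V_j^0$ and $V_j$ be the initial and final cells, and let $U'$ be the set of points whose cell index changes. We work on $\mathcal G$. On $U'$, the two averages differ by at most $2L\ell$.

If $V_j^0\cap V_j$ has positive mass, let $m_j$ be the average of $q$ over it. Then
$$P(V_j^0\cap V_j)\,|\bar a_j-m_j|\le\Big|\int_{V_j\setminus V_j^0}(q-m_j)\,dP\Big|\le L\ell\,P(V_j\setminus V_j^0).$$
The same holds with the initial and final cells interchanged. Summing over $j$ gives
$$\|\Pi_{\gamma_n}q-\Pi_{\gamma_0}q\|\le4L\ell\,P(U').$$

Fix $x\in S_X$. By Lemma C.3(ii), on $\mathcal G$ the event $x\in U'$ requires $\Sigma(x)\ge1/8$ or $\Gamma(x)\le4\ell\Sigma(x)$.

Chernoff's bound gives $P_n(\mathcal B(x,4\ell))\le\bar p:=\min(1,C\ell^d)$, except with probability $n^{-3}$. Suppose that this inequality holds. Given the sample and $\gamma_0$, the variable $\Sigma(x)$ is then stochastically dominated by $\bar\Sigma=\sum_t\delta_t\epsilon_t$, where the $\epsilon_t$ are Bernoulli$(\bar p)$ variables independent of each other and of everything else. Since $\mathrm E\bar\Sigma\le CT\log n$, Markov's inequality and Lemma C.3(i) yield
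$$\mathbb P[x\in U',\ \mathcal G]\le8\,\mathrm E\bar\Sigma+C(\ell/h)\,\mathrm E\bar\Sigma+n^{-3}\le C(\ell/h)T\log n+n^{-3}.$$
Integrating in $x$, we obtain
$$\mathrm E\|\Pi_{\gamma_n}q-\Pi_{\gamma_0}q\|\le ChT(\log n)^3+Cn^{-3}. \tag{C.4}$$

*Step 3: averaging over initial grids.* Lemma A.2(ii), applied with all steps equal to zero, gives $\mathrm E\zeta(x)^2\le Ch^2$ uniformly in $x$.

Given the sample, the $B$ copies $\zeta_b(x)$ are i.i.d. Their conditional mean is a $U$-statistic of degree $N$ with kernel $\zeta(x)$. The variance of such a statistic is at most $N/n$ times that of its kernel (Hoeffding, 1948). Therefore
$$\mathrm E\Big\|\frac1B\sum_b\zeta_b-\mathrm E\zeta\Big\|\le Ch\Big(\frac1B+\frac Nn\Big)^{1/2}. \tag{C.5}$$

*Step 4: cancellation of the bias.* Let $x$ be an interior point of $S_X$, at distance $b$ from the boundary. We claim that
$$|\mathrm E\zeta(x)|\le Ch^2+Ch\,e^{-c(b/h)^d}. \tag{C.6}$$

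Translate so that $x=0$, extend $f$ by zero, and put $f_s(z)=\min(f(z),f(-z))$. Let $Z_1,\dots,Z_N$ be the points of $\gamma_0$. Independently for each $j$, declare $Z_j$ *matched* with probability $f_s(Z_j)/f(Z_j)$. Put $Z_j'=-Z_j$ if $Z_j$ is matched, and $Z_j'=Z_j$ otherwise.

Since $f_s$ is even, the $Z'_j$ are again i.i.d. with density $f$. Let $\zeta$ and $\zeta'$ be the values at $0$ for the two grids, so that $2\mathrm E\zeta=\mathrm E(\zeta+\zeta')$. For $r\le b$, the probability that $Z_j$ is unmatched and lies in $\mathcal B(0,r)$ is at most $Cr^{d+1}$, because $f$ is Lipschitz on $S_X$.

For $3r\le b$, let $\mathcal F(r)$ be the event that every ball of radius $r/4$ centered in $\mathcal B(0,r)$ contains a matched point. Since $f_s\ge c$ on $\mathcal B(0,b)$, an $r/8$-net gives
$$\mathbb P[\mathcal F(r)^c]\le Ce^{-cNr^d}.$$
A bound of the same form holds when one of the $Z_j$ is deleted.

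Suppose that $\mathcal F(r)$ holds. In either grid, the cell of $0$ has its center within $r/4$ of $0$, so it contains no point of norm $r$. Being convex, it lies in $\mathcal B(0,r)$, and it is determined by the grid points in $\mathcal B(0,3r)$. In particular, $|\zeta+\zeta'|\le2Lr$.

If moreover all grid points in $\mathcal B(0,3r)$ are matched, the two cells are reflections $V$ and $-V$ of each other. By (D),
$$\zeta=\nabla q(0)\cdot\frac1{\lambda(V)}\int_Vz\,dz+O(r^2),$$
and similarly for $\zeta'$. The linear terms cancel, so $|\zeta+\zeta'|\le Cr^2$.

Let $r_k=2^kh$, and let $k^*$ be the first $k\ge0$ such that $3r_k\le b$ and $\mathcal F(r_k)$ holds. For $k\ge1$, the event $k^*=k$ implies that $\mathcal F(r_{k-1})$ fails. Hence $\mathbb P[k^*=k]\le Ce^{-c2^{kd}}$. Summing over the index of an unmatched point, and using its independence from the other points, we also get
$$\mathbb P[k^*=k\text{ and }\mathcal B(0,3r_k)\text{ contains an unmatched point}]\le CNr_k^{d+1}e^{-c2^{kd}}.$$
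Both bounds also hold for $k=0$, with $C$ large. The event that $k^*$ exists therefore contributes to $\mathrm E|\zeta+\zeta'|$ at most
$$C\sum_{k\ge0}\big(r_k^2+Nr_k^{d+2}\big)e^{-c2^{kd}}\le Ch^2.$$
The complementary event has probability at most $Ce^{-c(b/h)^d}$. Cauchy–Schwarz and $\mathrm E\zeta^2\le Ch^2$ then prove (C.6).

In a convex body, the points within distance $u$ of the boundary have volume at most $Cu$. Integrating (C.6) thus gives $\|\mathrm E\zeta\|\le Ch^2$. Together with (C.3), (C.4) and (C.5), this proves the theorem. ∎
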